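# A Short Convergence Proof for the Subgradient-Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Nimana and Petrot for the subgradient-splitting method with demiclosed cutters in finite dimensional Hilbert spaces. The theorem assumes that the step sizes $\alpha_k$ and subgradients $d_k$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\|d_k\|<\infty$. The method is then a summable perturbation of a feasibility iteration, and a subsequence of the subgradients tends to zero. The first fact gives convergence and the second gives optimality. The proof also shows that several of the original hypotheses, including boundedness of the iterates, can be omitted.

## 1 Introduction

In the centralized multi-agent model of Nimana and Petrot [6], a mediator chooses a point $x$ in a space $\mathcal H$, and agent $i$ sees its linear image $A_ix$ in a space $\mathcal H_i$ ($i=1,\dots,m$). The mediator's constraint is the fixed point set of an operator $T$. Agent $i$ has a cost $g_i$, and its constraint is the fixed point set of an operator $S_i$. The task is to find a point of $\operatorname{Fix}(T)$ that solves

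$$
\text{minimize }\ \sum_{i=1}^m g_i(A_ix)\qquad\text{subject to }\ A_ix\in\operatorname{Fix}(S_i),\quad i=1,\dots,m. \tag{1.1}
$$

The main result of [6], Theorem 3.6, is a convergence theorem for an iterative method that applies to this task. Our purpose is to prove that theorem directly from the definitions.

All spaces below are finite dimensional real Hilbert spaces. The adjoint and range of a linear operator $A$ are written $A^*$ and $\operatorname{Ran}(A)$. An operator $U$ with $\operatorname{Fix}(U):=\{x:Ux=x\}\ne\emptyset$ is a *cutter* if $\langle x-Ux,q-Ux\rangle\le0$ for every $x$ and every $q\in\operatorname{Fix}(U)$. Expanding inner products shows that this inequality is equivalent to each of

$$
\langle Ux-x,x-q\rangle\le-\|Ux-x\|^2, \tag{1.2}
$$

$$
\|Ux-q\|^2\le\|x-q\|^2-\|Ux-x\|^2. \tag{1.3}
$$

We call the cutter $U$ *demiclosed* if $v_k\to v$ and $Uv_k-v_k\to0$ together imply $Uv=v$. This is the "demiclosed principle" of [6].

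For a real-valued convex function $g$, we write $d\in\partial g(u)$ when

$$
g(v)\ge g(u)+\langle d,v-u\rangle\qquad\text{for all }v. \tag{1.4}
$$

The only result we quote is that a real-valued convex function on a finite dimensional space is continuous and has a subgradient at every point [7, Corollary 10.1.1 and Theorem 23.4].

## 2 Problem Formulation

As in [6], it is enough to work with two spaces $\mathcal H_1$ and $\mathcal H_2$. Section 4 recovers (1.1) by taking the second space to be a product.

Let $T:\mathcal H_1\to\mathcal H_1$, $S:\mathcal H_2\to\mathcal H_2$, $A:\mathcal H_1\to\mathcal H_2$ and $g:\mathcal H_2\to\mathbb R$ be given. The *split hierarchical optimization problem* asks for a fixed point of $T$ whose image under $A$ minimizes $g$ over $\operatorname{Ran}(A)\cap\operatorname{Fix}(S)$. Its feasible set and solution set are

$$
\begin{aligned}
\Omega&:=\{x\in\operatorname{Fix}(T):Ax\in\operatorname{Fix}(S)\},\\
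\Gamma&:=\{x\in\Omega:g(Ax)\le g(v)\text{ for all }v\in\operatorname{Ran}(A)\cap\operatorname{Fix}(S)\}.
\end{aligned}
$$

## 3 Convergence Results

The standing assumption and the algorithm are those of [6].

**Assumption 3.1** The operators $T$ and $S$ are demiclosed cutters, $g$ is convex, and $A$ is linear.

**Algorithm 3.2 (Subgradient-splitting method)** Fix $x_1\in\mathcal H_1$ and positive sequences $\{\alpha_k\}$ and $\{\gamma_k\}$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Select $d_k\in\partial g(SAx_k)$ and put $z_k:=SAx_k-\alpha_kd_k$.

*Step 2.* Put $y_k:=x_k+\gamma_kA^*(z_k-Ax_k)$ and $x_{k+1}:=Ty_k$.

We use the following control condition.

**Condition 3.3**

(C-1) There are real constants with $0<\underline\gamma\le\gamma_k\le\overline\gamma$ for all $k$ and $\overline\gamma\|A\|^2<2$.

(C-2) $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\|d_k\|<\infty$.

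Theorem 3.6 of [6] asserts that $\{x_k\}$ converges to a point of $\Gamma$. In addition to Assumption 3.1 and Condition 3.3, it requires that $\overline\gamma\|A\|^2<1$, that $\alpha_k\to0$, that $\{x_k\}$ be bounded, and that

$$
\Gamma\ne\emptyset\qquad\text{and}\qquad g(Aq)\le g(SAx)\quad\text{for all }q\in\Gamma,\ x\in\mathcal H_1. \tag{3.1}
$$

Since $\Gamma\subset\Omega$, the next theorem contains it.

**Theorem 3.4** *Let $\Omega\ne\emptyset$, and let Assumption 3.1 and Condition 3.3 hold. Then the sequence $\{x_k\}$ of Algorithm 3.2 converges to a point $p\in\Omega$ such that $Ap$ minimizes $g$ over $\mathcal H_2$. In particular, $p\in\Gamma$.*

**Proof.** Put

$$
r_k:=SAx_k-Ax_k,\qquad w_k:=x_k+\gamma_kA^*r_k,\qquad \varepsilon_k:=\|y_k-w_k\|.
$$

Since $y_k-w_k=-\gamma_k\alpha_kA^*d_k$, Condition 3.3 gives $\sum_k\varepsilon_k<\infty$.

Let $q\in\Omega$ be arbitrary, and set $c:=\underline\gamma(2-\overline\gamma\|A\|^2)>0$. By (1.2) for $S$,

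$$
\begin{aligned}
\|w_k-q\|^2&=\|x_k-q\|^2+2\gamma_k\langle r_k,Ax_k-Aq\rangle+\gamma_k^2\|A^*r_k\|^2\\
&\le\|x_k-q\|^2-c\|r_k\|^2,
\end{aligned} \tag{3.2}
$$

and by (1.3) for $T$,

$$
\|x_{k+1}-q\|^2\le\|y_k-q\|^2-\|Ty_k-y_k\|^2. \tag{3.3}
$$

Therefore

$$
\|x_{k+1}-q\|\le\|y_k-q\|\le\|w_k-q\|+\varepsilon_k\le\|x_k-q\|+\varepsilon_k. \tag{3.4}
$$

Thus $\|x_k-q\|+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, so $\|x_k-q\|$ converges. By (3.4), $\|y_k-q\|$ and $\|w_k-q\|$ converge to the same limit. Now (3.2) and (3.3) force $r_k\to0$ and $Ty_k-y_k\to0$.

By (C-2), $\liminf_k\|d_k\|=0$. As $\{x_k\}$ is bounded, there is a subsequence along which $d_k\to0$ and $x_k$ tends to some point $p$. Along it we also have $y_k\to p$ and $SAx_k\to Ap$, because $r_k\to0$ and $\varepsilon_k\to0$. Demiclosedness of $T$ and $S$ gives $p\in\Omega$. We may therefore take $q=p$ above. Then $\|x_k-p\|$ converges and has a subsequence tending to $0$, so the whole sequence $\{x_k\}$ tends to $p$.

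Finally, for every $v\in\mathcal H_2$,

$$
g(v)\ge g(SAx_k)+\langle d_k,v-SAx_k\rangle .
$$

Along the subsequence, the right-hand side tends to $g(Ap)$. Hence $g(v)\ge g(Ap)$. ∎

This completes the proof of [6, Theorem 3.6]. The rest of this section concerns the scope of its hypotheses and is not needed for that proof.

**Remark 3.5** Under the hypotheses of Theorem 3.4, boundedness of $\{x_k\}$ and property (3.1) are automatic. Indeed, $p\in\Gamma$, and every $q\in\Gamma$ satisfies $g(Aq)\le g(Ap)=\min g$.

The theorem also shows that (C-2) is restrictive, both here and in [6]. Given the other hypotheses, it can hold only if $A(\Omega)$ contains an unconstrained minimizer of $g$. For example, on $\mathbb R$ take $A=T=I$, $St=\max\{t,0\}$ and $g(t)=t$. Then $\Gamma=\{0\}$ and (3.1) holds, but $d_k=1$, so no step sizes satisfy (C-2).

Nimana and Petrot discuss removing the summability of $\alpha_k\|d_k\|$ when $S=I$. If (3.1) is retained and $\overline\gamma\|A\|^2\le1$, square summability suffices for every demiclosed cutter $S$. This covers the example above with $\alpha_k=1/k$ and $\gamma_k=1/2$.

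**Proposition 3.6** *Let Assumption 3.1, (3.1) and (C-1) hold, with $\overline\gamma\|A\|^2\le1$. If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2\|d_k\|^2<\infty$, then the sequence $\{x_k\}$ of Algorithm 3.2 converges to a point of $\Gamma$.*

**Proof.** Let $q\in\Gamma$, keep the notation $r_k$, and put $h_k:=g(SAx_k)-g(Aq)\ge0$. Since $\gamma_k\|A\|^2\le1$,

$$
\begin{aligned}
\|y_k-q\|^2&\le\|x_k-q\|^2+2\gamma_k\langle z_k-Ax_k,Ax_k-Aq\rangle+\gamma_k\|z_k-Ax_k\|^2\\
&=\|x_k-q\|^2+\gamma_k\big(\|z_k-Aq\|^2-\|Ax_k-Aq\|^2\big).
\end{aligned}
$$

By (1.4), and then (1.3) for $S$,

$$
\begin{aligned}
\|z_k-Aq\|^2&\le\|SAx_k-Aq\|^2-2\alpha_kh_k+\alpha_k^2\|d_k\|^2\\
&\le\|Ax_k-Aq\|^2-\|r_k\|^2-2\alpha_kh_k+\alpha_k^2\|d_k\|^2.
\end{aligned}
$$

Combining these with (1.3) for $T$ gives

$$
\|x_{k+1}-q\|^2+\|Ty_k-y_k\|^2+\underline\gamma\big(\|r_k\|^2+2\alpha_kh_k\big)\le\|x_k-q\|^2+\overline\gamma\alpha_k^2\|d_k\|^2.
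$$

The last term is summable, so $\|x_k-q\|^2$ converges by the tail-sum argument used after (3.4). Summing over $k$ shows that $Ty_k-y_k\to0$, $r_k\to0$ and $\sum_k\alpha_kh_k<\infty$. Hence $\liminf_kh_k=0$ and $y_k-x_k=\gamma_kA^*(r_k-\alpha_kd_k)\to0$.

Choose a subsequence along which $h_k\to0$ and $x_k\to p$. Demiclosedness gives $p\in\Omega$, and continuity of $g$ gives $g(Ap)=g(Aq)$. So $p\in\Gamma$, and taking $q=p$ yields $x_k\to p$. ∎

## 4 Implication for the Multi-Agent System

We return to (1.1). Let $T:\mathcal H\to\mathcal H$ and $S_i:\mathcal H_i\to\mathcal H_i$ be demiclosed cutters, let $A_i:\mathcal H\to\mathcal H_i$ be linear, and let $g_i:\mathcal H_i\to\mathbb R$ be convex.

**Algorithm 4.1** ([6]) Fix $x_1\in\mathcal H$ and positive sequences $\{\alpha_k\}$ and $\{\gamma_k\}$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Agent $i$ selects $d_{k,i}\in\partial g_i(S_iA_ix_k)$ and returns $z_{k,i}:=S_iA_ix_k-\alpha_kd_{k,i}$.

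*Step 2.* The mediator sets $x_{k+1}:=T\big(x_k+\gamma_k\sum_iA_i^*(z_{k,i}-A_ix_k)\big)$.

The following consequence of Theorem 3.4 contains [6, Theorem 4.1].

**Theorem 4.2** *In the setting of this section, suppose that*

*(i) some $x\in\operatorname{Fix}(T)$ satisfies $A_ix\in\operatorname{Fix}(S_i)$ for all $i$;*

*(ii) $0<\underline\gamma\le\gamma_k\le\overline\gamma<\infty$ for all $k$, and $\overline\gamma\sum_i\|A_i\|^2<2$;*

*(iii) $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\big(\sum_i\|d_{k,i}\|^2\big)^{1/2}<\infty$.*

*Then the sequence $\{x_k\}$ of Algorithm 4.1 converges to a point of $\operatorname{Fix}(T)$ that solves (1.1).*

**Proof.** We use the product construction of [6]. Give $\mathcal H_1\times\dots\times\mathcal H_m$ the sum inner product, and define

$$
Ax:=(A_ix)_i,\qquad Sv:=(S_iv_i)_i,\qquad g(v):=\sum_ig_i(v_i).
$$

Then $g$ is convex, $A^*v=\sum_iA_i^*v_i$, $\|A\|^2\le\sum_i\|A_i\|^2$ and $\operatorname{Fix}(S)=\prod_i\operatorname{Fix}(S_i)$. Summing the defining inequalities over $i$ shows that $S$ is a cutter and that $(d_{k,i})_i\in\partial g(SAx_k)$. Demiclosedness of $S$ holds coordinate by coordinate. So Algorithm 4.1 is an instance of Algorithm 3.2, and Theorem 3.4 applies. ∎

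## 5 Conclusion

The proof in [6] imports two estimates and the limit $\|z_k-Ax_k\|\to0$ from earlier work of the same authors (reference [9] there). It then uses a five-part lemma on the iterates, a theorem on quasi-Fejér sequences, the Silverman–Toeplitz theorem, and Jensen's inequality for weighted averages. The proof of Theorem 3.4 replaces these by the chain (3.4) and one passage to the limit in the subgradient inequality. The function $g$ enters only at that last step.

The feasibility half of our argument follows known lines. With $d_k=0$ and constant $\gamma_k$, Algorithm 3.2 is the method of Censor and Segal [4]. Inequality (3.2) is the standard estimate for the associated Landweber operator; see Cegielski, Reich and Zalas [3] and the references there. The treatment of summable errors is the quasi-Fejér technique, developed for cutters by Combettes [5], and is also the idea behind perturbation resilience [2]. Proposition 3.6 adapts the classical analysis of subgradient methods with square summable steps, as in [1].

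What we add is the observation that, under (C-2), this feasibility argument also settles optimality, because it can be run along a subsequence on which the subgradients tend to zero.
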